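# Sharp Width-Free Exponents for Norm-Bounded Untrained Decoders in Spectrum Cartography

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectrum cartography* (SC) recovers a spatio-spectral radio map from $N$ sensors. Timilsina, Shrestha, Cheng, and Fu analyzed SC with a norm-bounded *untrained neural network* (UNN) through a log-covering bound of order $\epsilon^{-2}$, and obtained a full-precision error term of order $N^{-1/4}$. We determine how far these exponents can be improved for the decoder in their analysis, taken with $1\times1$ weights and without data-dependent normalization. At every width, the log-covering number is at most $\epsilon^{-6/7}$. For maps in the model, globally optimal fits have error at most $N^{-11/14}$ from full-precision data and $N^{-7/20}$ from dithered quantized data. These bounds hold up to logarithms and fixed powers of the depth and of the ratio of the two norm bounds. An explicit construction shows that all three exponents are optimal once the depth and this ratio are polylogarithmically large and the width is polynomially large. In that regime, affine interpolators cannot improve on the exponent $1/2$.

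## I. Introduction

This letter examines the recovery guarantees for the *spectrum cartography* (SC) method of [1]. The task is to estimate radio power over space and frequency from a few sensors. Earlier works described each emitter's spatial pattern by a trained generative model [2], [3]. The method of [1] uses an *untrained neural network* (UNN) instead, namely a deep decoder [4] shared by all emitters. Its analysis bounds the spectral norm and the $(2,1)$-norm of every layer, and then applies the covering bound of [5]. The resulting guarantee hardly depends on the number of channels.

However, the bound of [5] allows inputs of any dimension, whereas a decoder produces a function on the plane. No lower bound accompanies the analysis in [1]. It is therefore unclear how many sensors this prior needs, and whether it provably improves on ordinary interpolation.

**Contributions.** We answer both questions for the decoder (2) below, which has $1\times1$ weights and no data-dependent normalization. The exponents change as follows.

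| Quantity | From the analysis in [1] | This letter |
|---|---|---|
| Log-covering number | $\epsilon^{-2}$ | $\epsilon^{-6/7}$ |
| Error, full precision | $N^{-1/4}$ (radius $\epsilon$ held fixed) | $N^{-11/14}$ |
| Error, dithered quantization | $N^{-1/4}$ (radius $\epsilon$ balanced against the error) | $N^{-7/20}$ |

Our upper bounds are free of the width, and polynomial in the depth and in the ratio of the two norm bounds. The error bounds apply to global optimizers of the criteria in [1].

We also prove matching lower bounds, which in the two recovery problems hold for all estimators. They need a polylogarithmically large depth and norm ratio and a polynomially large width. Thus they show that no guarantee of this width-free form has a better exponent. They do not apply to the six-channel network used in the experiments of [1].

## II. Problem Statement and Background

There are $R$ emitters, $K$ frequency bins, and an $I\times J$ grid. The factored model of a radio map is

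$$\underline{X}=\sum_{r=1}^R S_r\circ c_r, \tag{1}$$

where $S_r\in\mathbb R^{I\times J}$ is a *spatial loss field* (SLF) and $c_r\in\mathbb R^K_+$ is a power spectrum. Unless stated otherwise, the $N\ge2$ sensor locations $\Omega$ are independent and uniform. Errors are measured by $\|\underline X\|=\|\underline X\|_{\rm F}/\sqrt{IJK}$.

Let $\underline X^\natural$ be the true map and let $h(x)=\log(x+a_0)$ with $a_0>0$. A *full-precision* sensor at $(i,j)$ reports $h(\underline X^\natural(i,j,:))$. A *quantized* sensor adds independent Gaussian dither of fixed positive variance to these $K$ values. It then applies a fixed scalar quantizer with finitely many, and at least two, intervals [3].

Parameter counting gives recovery guarantees for convolutional generators [6] and tight covering numbers for ReLU networks of a given size [7]. These bounds grow polynomially with the width. The lower bounds of [8] concern fixed generators. For unrestricted width, sharp entropy exponents are known for shallow variation spaces [9]. Deep variation spaces are treated in [10], where the entropy lower bound is inherited from the shallow case. We know of no earlier sharp exponent under the two norm constraints used in [1].

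## III. Proposed Approach

### A. Preliminaries of the UNN Class

As in [1], the code $Z^0=z$ is a single $4\times4$ channel, and

$$Z^{\ell+1}={\rm ReLU}(UZ^\ell\Theta^\ell)\quad(0\le\ell<L),\qquad f_{\theta,z}=Z^L\Theta^L. \tag{2}$$

Rows of $Z^\ell$ index a grid of side $D_\ell=4\cdot2^\ell$, and columns index channels. Thus $I=J=D_L$. Each hidden layer has $W$ channels. The operator $U$ is bilinear upsampling: along each axis, an entry $t_i$ becomes the pair $(3t_i+t_{i\mp1})/4$, with replicated borders.

The layers of [1] also contain channel normalization, which the analysis there treats as a fixed Lipschitz map. We omit it and regard its gains as part of the weights. Some such convention is needed, since exact normalization is unaffected by rescaling $\Theta^\ell$.

The constraints of [1] are

$$\|z\|_2\le a,\qquad\|\Theta^\ell\|_\sigma\le s,\qquad\|\Theta^\ell\|_{2,1}\le b,$$

where $\|\cdot\|_{2,1}$ sums the Euclidean norms of the columns. We may assume $b\ge s$. Let $\mathcal F$ be the set of all $f_{\theta,z}$ satisfying these constraints. By homogeneity, it depends on $a,s,b$ only through

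$$\Lambda=as^{L+1},\qquad\beta=b/s.$$

Let $\mathcal X^{\rm UNN}$ consist of the maps (1) with $S_r={\rm Sigmoid}(f_{\theta,z_r})$ and $\|c_r\|_2\le\kappa$. We take the additional cap on $\|S_r\|_{\rm F}$ in [1] to be inactive.

Below, $C$ and $c$ are positive constants that may change from line to line. They are absolute in statements about $\mathcal F$. In statements about radio maps, they may depend on $R,K,\kappa,\Lambda,a_0$ and the dithered quantizer. They never depend on $N,W,L$, or $\beta$.

### B. Covering Number of the UNN

Write ${\sf N}(\mathcal F,\epsilon,\mu)$ for the covering number in $L_2(\mu)$, where $\mu$ is a probability distribution on the pixels. In this normalization, the leading term of the bound used in [1] is of order $\beta^2L^3(\Lambda/\epsilon)^2\log W$. We show:

**Lemma 1.** *For all $W,L,\beta\ge1$, all $\mu$, and $0<\epsilon\le\Lambda$,*

$$\log{\sf N}(\mathcal F,\epsilon,\mu)\le C(\beta L)^4(\Lambda/\epsilon)^{6/7}\log^2(2\Lambda/\epsilon).$$

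The proof is in Appendix A. We first sample the channels and store the spatially coarse part of the sampling error separately. This is in the spirit of Makovoz's refinement of Maurey's method [11]. We then encode each remaining channel without bias by a randomly truncated telescoping sum, a device that Daniely and Granot used for two-layer networks [12]. The encoding is short because the feature matrix of every layer has singular values of order at most $k^{-3/2}$.

### C. Architecture of a Hard UNN

The next lemma shows that the decoder can switch $H$ bumps on and off independently, at a height of about $H^{-7/6}$.

**Lemma 2.** *Let $n\ge2$ be an integer. Assume $\beta\ge Cn$, $L\ge Cn^2$, $W\ge C16^n$, and $2^{-7n}\le\rho\le2^{-3n-2}$. Put $H=64^n/4$. There exist a height $A$ with*

$$\Lambda n^{-C}2^{-7n}\le A\le\Lambda2^{-7n}$$

*and functions $0\le\psi_i\le A$, $i\in[H]$, with disjoint supports, such that:*

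1. *each $\psi_i$ is nonzero on at most a fraction $C\rho^2$ of the pixels, and equals $A$ on at least a fraction $c\rho^2$;*
2. *$\sum_iu_i\psi_i\in\mathcal F$ for every $u\in\{0,1\}^H$.*

The construction is in Appendix B. Narrow layers compute the address of a pixel by repeated folding, as in the sawtooth networks of [13]. Each fold is spread over many small rotations, so that the product of spectral norms stays bounded. This way of computing an absolute value appears in [14, App. A]. Two wide layers, with about $4^n$ and $16^n$ channels, then store $u$. The supports are exactly disjoint despite the upsampling, which is essential when measurements are noiseless.

**Proposition 1.** *Let $\mu$ be uniform and $\epsilon\le\Lambda/C$. If $\beta\ge C\log(\Lambda/\epsilon)$, $L\ge C\log^2(\Lambda/\epsilon)$, and $W\ge C(\Lambda/\epsilon)^{4/7}$, then*

$$\log{\sf N}(\mathcal F,\epsilon,\mu)\ge(\Lambda/\epsilon)^{6/7}\log^{-C}(\Lambda/\epsilon).$$

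*Proof.* Take $\rho=2^{-3n-2}$ in Lemma 2, so that $H\rho^2=1/64$. The Varshamov–Gilbert bound [15] gives $2^{H/8}$ patterns at mutual Hamming distance at least $H/8$. The corresponding functions are at least $c\Lambda n^{-C}2^{-7n}$ apart. Choose the largest $n$ for which this exceeds $2\epsilon$. ∎

### D. Objective Function and Recoverability

Assume that the entries of $\underline X^\natural$ lie in $[0,R\kappa]$, and let

$$\nu=\min_{\underline X\in\mathcal X^{\rm UNN}}\|\underline X-\underline X^\natural\|_\infty.$$

For full-precision data, the criterion of [1] is

$$\underline X^\star\in\mathop{\arg\min}_{\underline X\in\mathcal X^{\rm UNN}}\sum_{(i,j)\in\Omega}\big\|h(\underline X(i,j,:))-h(\underline X^\natural(i,j,:))\big\|_2^2. \tag{3}$$

Our lower bounds assume

$$\beta\ge C\log N,\qquad L\ge C\log^2N,\qquad W\ge CN^{2/7}. \tag{4}$$

Since $I=4\cdot2^L$, this makes the grid much finer than the sensor spacing.

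**Proposition 2.** *With full-precision data, every solution of (3) satisfies*

$$\mathbb E\|\underline X^\star-\underline X^\natural\|\le C(\beta L)^2N^{-11/14}\log^3N+C\nu.$$

*Under (4), every estimator $\widehat{\underline X}$ satisfies*

$$\sup_{\underline X^\natural\in\mathcal X^{\rm UNN}}\mathbb E\|\widehat{\underline X}-\underline X^\natural\|\ge cN^{-11/14}\log^{-C}N.$$

*The lower bound, and the upper bound with $\nu=0$, also hold for sampling without replacement.*

**Proposition 3.** *With quantized data, every maximum likelihood estimator $\underline X^\star$ over $\mathcal X^{\rm UNN}$ satisfies*

$$\mathbb E\|\underline X^\star-\underline X^\natural\|\le C(\beta L)^{7/5}N^{-7/20}\log N+C\nu.$$

*Under (4), every estimator has worst-case expected error at least $cN^{-7/20}\log^{-C}N$ over $\mathcal X^{\rm UNN}$.*

The bound in [1, Prop. 2] displays $N^{-1/2}$ and leaves the covering radius free. Proposition 3 shows that this rate cannot hold with a prefactor polynomial in $\beta$, $L$, and $\log W$.

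Call an estimator *affine* if, for each $\Omega$, its output is an affine function of the $NK$ sampled powers. Examples are inverse-distance weighting, and splines or kriging with fixed tuning parameters.

**Proposition 4.** *Under (4), every affine estimator using full-precision data has worst-case expected error at least $cN^{-1/2}\log^{-C}N$ over $\mathcal X^{\rm UNN}$.*

Hence, when (4) holds with polylogarithmic $\beta$ and $L$, the UNN criterion beats all these interpolators in the worst case by a factor $N^{2/7-o(1)}$. The proofs are in Appendices C–E.

## IV. Conclusion and Future Direction

This letter identified the best width-free exponents for the norm-bounded decoder (2): $6/7$ for covering, $11/14$ for full-precision recovery, and $7/20$ for quantized recovery. Global optimizers of the criteria in [1] already attain both recovery exponents. It remains to find the exponents when $\beta$ is constant or the grid size is a small power of $N$, and to treat spatial kernels and data-dependent normalization.

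## References

[1] S. Timilsina, S. Shrestha, L. Cheng, and X. Fu, "Domain-factored untrained deep prior for spectrum cartography," arXiv:2501.14116, 2025.

[2] S. Shrestha, X. Fu, and M. Hong, "Deep spectrum cartography: Completing radio map tensors using learned neural models," *IEEE Trans. Signal Process.*, 2022.

[3] S. Timilsina, S. Shrestha, and X. Fu, "Quantized radio map estimation using tensor and deep generative models," arXiv:2303.01770, 2023.

[4] R. Heckel and P. Hand, "Deep decoder: Concise image representations from untrained non-convolutional networks," *ICLR*, 2019.

[5] P. L. Bartlett, D. J. Foster, and M. Telgarsky, "Spectrally-normalized margin bounds for neural networks," *NeurIPS*, 2017.

[6] R. Heckel, "Regularizing linear inverse problems with convolutional neural networks," arXiv:1907.03100, 2019.

[7] W. Ou and H. Bölcskei, "Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression," arXiv:2410.06378, 2024.

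[8] Z. Liu and J. Scarlett, "Information-theoretic lower bounds for compressive sensing with generative models," arXiv:1908.10744, 2019.

[9] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, 2024.

[10] J. Nakhleh and R. D. Nowak, "Deep neural variation spaces: A unifying perspective on depth and complexity," arXiv:2607.05546, 2026.

[11] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, 1996.

[12] A. Daniely and E. Granot, "On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation," *ALT*, 2024.

[13] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[14] D. Murari, T. Furuya, and C.-B. Schönlieb, "Universal approximation by 1-Lipschitz networks: The vector-valued case," arXiv:2612.03560, 2026.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

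[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[17] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896, 2010.

[18] A. van der Vaart and J. A. Wellner, "A local maximal inequality under uniform entropy," *Electron. J. Stat.*, 2011.

---

# Supplementary Material

## Appendix A. Proof of Lemma 1

By homogeneity, take $a=s=1$ and $b=\beta$. We describe each $f\in\mathcal F$ by a short bit string, from which a receiver reconstructs $f$ to accuracy $\epsilon$.

**Norms and smoothness.** Put $\mu_L=\mu$ and $\mu_\ell=U^\top\mu_{\ell+1}$. These are probability vectors because $U$ is row-stochastic. For an array on grid $\ell$, let $\|\cdot\|^2$ be the sum of the squared $L_2(\mu_\ell)$ norms of its channels. ReLU is nonexpansive in these norms, and so is $U$, by Jensen's inequality.

For a hidden channel $j$, let $r_j\le1$ be the norm of the weight column that produces it, and discard channels with $r_j=0$. Regard the code and the output as channels with $r_j=1$. Summed over the whole network, $\sum_jr_j\le3\beta L$.

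Every row of $Z^\ell$ has norm at most $1$. Upsampling halves any bound on the difference between adjacent pixels, so rows at adjacent pixels differ by at most $8/D_\ell$.

For $t\ge1$, split each side of the grid into $\min\{\lfloor\sqrt t\rfloor,D_\ell\}$ nearly equal intervals. This gives at most $t$ rectangles, each holding at least a fraction $1/(4t)$ of the pixels. Within a rectangle, channel $j$ varies by at most $32r_j/\sqrt t$. Let $\Pi_t$ replace the values in each rectangle by the value at its first pixel. This linear map has rank at most $t$, and

$$\|Z_j^\ell\|_\infty\le r_j,\qquad\|Z_j^\ell-\Pi_tZ_j^\ell\|_\infty\le32r_j/\sqrt t. \tag{5}$$

The same bounds hold for $f$. Rounding $\Pi_tf$ therefore gives $\log{\sf N}\le C\epsilon^{-2}\log(2/\epsilon)$.

Set $B=16\beta L$ and $M=\epsilon^{-4/7}$. If $M<B$, then $\epsilon^{-2}\le B^2\epsilon^{-6/7}$ and we are done. Assume $M\ge B$. For a large absolute constant $C_0$, put

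$$V=\lceil\log_2(BM)\rceil,\qquad\eta=\frac{\epsilon}{C_0LB^{3/2}\sqrt V},\qquad Q=(BM\eta)^{-2}.$$

**Step 1: sampling channels.** Keep each channel $j$ independently with probability $p_j=\min\{1,Mr_j\}$. Let $w_j=1/p_j$ if it is kept, and $w_j=0$ otherwise. Define

$$\bar r_j=r_j/p_j=\max\{r_j,1/M\},\qquad t_j=\lceil Q\bar r_j\rceil.$$

The sampling error in column $i$ of $Z^\ell\Theta^\ell$ is

$$E_i=\sum_j(1-w_j)Z_j^\ell\Theta^\ell(j,i).$$

Its summands are independent and centered, and ${\rm Var}(w_j)r_j^2\le M^{-2}$. Also, $w_i$ is independent of $E_i$. Hence (5) gives

$$\mathbb E\|w_i(E_i-\Pi_{t_i}E_i)\|^2\le\frac{1024\,r_i^2}{p_it_iM^2}\le1024\,r_iB^2\eta^2.$$

Moreover, $\mathbb E\sum_{j\text{ kept}}\bar r_j\le3\beta L$. By Markov's inequality, we can fix an outcome for which, over the whole network,

$$\sum_{j\text{ kept}}\bar r_j\le B,\qquad\sum_i\|w_i(E_i-\Pi_{t_i}E_i)\|^2\le CB^3\eta^2. \tag{6}$$

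In particular, at most $BM$ channels are kept.

Let $\tilde Z^\ell$ consist of the kept channels $w_jZ_j^\ell$. Let $\tilde\Theta^\ell$ be the kept submatrix of $\Theta^\ell$, with column $i$ multiplied by $w_i$. Then, exactly,

$$\tilde Z^{\ell+1}={\rm ReLU}(UG^\ell),\qquad f=G^L,\qquad G^\ell=\tilde Z^\ell\tilde\Theta^\ell+\Phi^\ell+\mathcal E^\ell.$$

Here $\Phi_i^\ell=w_i\Pi_{t_i}E_i$ is specified by at most $t_i$ numbers, each of magnitude at most $B+1$. By (6), $\|\mathcal E^\ell\|\le CB^{3/2}\eta$.

Column $i$ of $\tilde\Theta^\ell$ has norm at most $\bar r_i\le1$, so $\|\tilde\Theta^\ell\|_{\rm F}^2\le B$. The columns with $p_i=1$ form a submatrix of $\Theta^\ell$, and each other column has norm at most $1/M$. With $m_\ell$ columns in all, $\|\tilde\Theta^\ell\|_\sigma^2\le1+m_\ell/M^2$. Consequently,

$$\prod_\ell\max\{1,\|\tilde\Theta^\ell\|_\sigma\}\le e^{B/(2M)}<2. \tag{7}$$

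**Step 2: singular values.** Suppose the receiver knows an array $\hat Z^\ell$ with

$$\|\hat Z^\ell-\tilde Z^\ell\|\le1/M. \tag{8}$$

For an integer $1\le k\le BM$, retain the $k$ channels of $\tilde Z^\ell$ with the largest $\bar r_j$, and apply $\Pi_k$ to the others. The result has rank at most $2k$. The other channels satisfy $\sum\bar r_j^2\le B^2/k$, so the error is at most $32B/k$ by (5).

Thus $\hat Z^\ell$ is within $33B/k$ of an array of rank at most $2k$. As an operator into $L_2(\mu_\ell)$, it therefore satisfies $k\sigma_{3k}^2\le(33B/k)^2$. It also has $\sigma_1\le B+1$ and rank at most $BM$. It follows that

$$\sigma_k(\hat Z^\ell)\le CBk^{-3/2}\quad\text{for all }k. \tag{9}$$

**Step 3: encoding one layer.** Both parties compute a right singular basis of $\hat Z^\ell$ by a fixed rule. Express each column of $\tilde\Theta^\ell$ in this basis. Round its coordinates, and the values of $\Phi^\ell$, toward zero to multiples of $\eta M^{-6}$.

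For $0\le v\le V$, let $g_{i,v}$ be the rounded version of $\hat Z^\ell\tilde\Theta_i^\ell+\Phi_i^\ell$ that uses only the first $2^v$ coordinates. At $v=V$ all coordinates are used, and the rounding error over all columns has norm at most $\eta$. Put $F_{i,v}={\rm ReLU}(Ug_{i,v})$. By (9),

$$\|F_{i,v}-F_{i,v-1}\|^2\le CB^2\bar r_i^28^{-v}.$$

Let $v_i=\lceil\frac23\log_2(\bar r_i/\eta)\rceil\ge0$ and $\pi_{i,v}=\min\{1,8^{v_i-v}\}$. Draw independent Bernoulli variables $\zeta_{i,v}$ with means $\pi_{i,v}$, and define

$$\hat Z_i^{\ell+1}=F_{i,0}+\sum_{v=1}^V\frac{\zeta_{i,v}}{\pi_{i,v}}(F_{i,v}-F_{i,v-1}).$$

The errors $\Xi_i=\hat Z_i^{\ell+1}-F_{i,V}$ are independent and centered, with $\mathbb E\|\Xi_i\|^2\le CVB^2\eta^2$. Therefore

$$\mathbb E\|\Xi\|^2\le CMVB^3\eta^2,\qquad\mathbb E\|\Xi\tilde\Theta^{\ell+1}\|^2\le CVB^3\eta^2.$$

The second bound uses independence and $\|\tilde\Theta^{\ell+1}\|_{\rm F}^2\le B$. It has no factor $M$, and it is the one that controls the error passed to later layers.

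The expected number of coordinates needed for column $i$ is at most

$$1+\sum_v\pi_{i,v}2^v\le C(\bar r_i/\eta)^{2/3}.$$

Fix an outcome in which both squared errors and the layer's total number of coordinates are at most four times their bounds.

**Step 4: accumulated error.** Start by rounding the 16 entries of $z$ to accuracy $\eta$, so that (8) holds at $\ell=0$. Put $d_\ell=\|(\hat Z^\ell-\tilde Z^\ell)\tilde\Theta^\ell\|$ and $\Delta=CB^{3/2}\sqrt V\eta$, with $C$ large and independent of $C_0$.

The array $(F_{i,V})_i$ is within $d_\ell+\Delta$ of $\tilde Z^{\ell+1}$. Hence

$$d_0\le\Delta,\qquad d_{\ell+1}\le\|\tilde\Theta^{\ell+1}\|_\sigma(d_\ell+\Delta)+\Delta.$$

By (7), $d_\ell+\Delta\le7L\Delta\le\epsilon$ once $C_0$ is large. Since $M\ge16$, we also get

$$\|\hat Z^{\ell+1}-\tilde Z^{\ell+1}\|\le\epsilon+\sqrt M\Delta\le2M^{-5/4}\le1/M.$$

This establishes (8) inductively. For the output column we send all rounded coordinates. The final error is at most $d_L+\Delta\le\epsilon$.

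**Step 5: description length.** The arrays $\Phi^\ell$ need at most $QB+BM\le CB^4V\epsilon^{-6/7}$ numbers. By (6) and Hölder's inequality, the hidden columns need at most

$$C\sum_{i\text{ kept}}(\bar r_i/\eta)^{2/3}\le CBM^{1/3}\eta^{-2/3}\le CB^3V\epsilon^{-6/7}$$

numbers. The output column needs at most $BM$.

Since $B\le M$, each number takes $O(\log(1/\epsilon))$ bits, and $V=O(\log(1/\epsilon))$. The layer sizes and all $t_i,v_i,\zeta_{i,v}$ take $O(BM\log(1/\epsilon))$ further bits. The total is at most $CB^4\epsilon^{-6/7}\log^2(1/\epsilon)$. The reconstructions from all strings of at most this length form the required cover. ∎

## Appendix B. Proof of Lemma 2

Take $a=s=1$ and write $t_+={\rm ReLU}(t)$. We first build a decoder without normalizing its weights, and enforce the constraints in Step 5. Unused channels are set to zero.

**Step 1: coordinates from the code.** Let $\zeta=(0,2,1,0)^\top$, and obtain $z$ by subtracting $3$ from every entry of $\zeta\zeta^\top$. Then $Uz$ is positive at pixel $(4,4)$ and negative elsewhere. This remains true after a small perturbation of $z$.

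Let the first layer compute $(\pm Uz)_+$, and give the second layer identity weights. The third layer then receives the $32\times32$ arrays $Z_\pm=U^2(\pm Uz)_+$. The support of $Z_+$ is $\mathcal B=\{10,\dots,19\}^2$, and $Z_->0$ outside $\mathcal B$.

On $\mathcal B$ we have $Z_+(P)=w(P)\,(Uz)(4,4)$ for fixed weights $w(P)>0$, and $Z_+-Z_-=U^3z$. The 100 linear functionals $z\mapsto(U^3z)(P)/w(P)$ are distinct. Indeed, a constant $z$ separates two pixels with different weights. An affine $z$ separates two pixels with equal weights, since $U^3$ reproduces affine functions on $\mathcal B$. A generic small perturbation of $z$ therefore makes the 100 ratios $Z_-/Z_+$ distinct.

Choose one threshold $\tau$ just above each ratio. The channels $(\tau Z_+-Z_-)_+$ vanish outside $\mathcal B$ and form an invertible triangular system on $\mathcal B$. They thus span all arrays supported on $\mathcal B$. The third layer also keeps $Z_-$.

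Choose planar coordinates $(x,y)$ in which the central $4\times4$ block of $\mathcal B$ occupies $[-1,1]^2$. The whole grid then has side $16$. Fixed linear combinations of our channels give four nonnegative arrays

$$\chi=1_{\mathcal B},\qquad(x+3)\chi,\qquad(y+3)\chi,\qquad e,$$

where $e=0$ on the central $6\times6$ block of $\mathcal B$ and $e\ge1$ elsewhere. Carry them through layers with identity weights until only the $O(n^2)$ layers described below remain.

The *receptive field* of an output pixel consists of the pixels on which it depends. On each grid, it lies in the $3\times3$ window around the pixel's ancestor. Call an output pixel *regular* if its receptive field on the $32\times32$ grid meets the central $6\times6$ block. Then:

- For a regular pixel, that field lies in $\mathcal B$. On its receptive field in every later grid, $\chi=1$ and the coordinates are exact.
- For an irregular pixel, $e\ge1$.
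- Every pixel in $[-1,1]^2$ is regular and has $e=0$.

In the remaining layers, we carry $\chi$ and $e$ along and implement biases as weights on $\chi$. Nonnegative units are carried unchanged. The signed units that we carry are bounded by $4$ on $[-3,3]^2$, and pass through a layer as $(t+5)_+-5$.

**Step 2: folding.** Euclidean projection onto a half-plane bounded by a line through the origin takes one layer: rotate, apply ReLU to one coordinate, and rotate back.

Let $\vartheta=\pi/(2n)$. Starting from $(t,0)$, project successively onto the half-planes with angular ranges $[j\vartheta,j\vartheta+\pi]$, $j=1,\dots,n$. This fixes the negative ray. It turns the positive ray to the vertical and shrinks it by $\cos^n\vartheta$. The $n$ mirror-image projections do the same to the negative ray and fix the vertical one. The result is $(0,|t|\cos^n\vartheta)$. Thus $2n$ layers compute $|t|$ with matrices of norm at most $1$, apart from one factor $\cos^{-n}\vartheta=1+O(1/n)$.

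Make $3n+1$ copies of each coordinate, and fold the $j$th copy $j$ times. In $O(n^2)$ layers of width $O(n)$, this computes

$$x_0=x,\qquad x_{j+1}=|x_j|-2^{-j-1}\quad(0\le j<3n),$$

and likewise $y_0,\dots,y_{3n}$. The folding matrices are block diagonal, so the product of their spectral norms is $O(1)$.

Divide $[-1,1]$ into $2^j$ equal intervals, called level $j$. By induction, $|x_j|$ is the distance from $x$ to the nearest level-$j$ midpoint. The signs of $x_0,\dots,x_{j-1}$ identify the level-$j$ interval containing $x$.

Put $\delta_1=2^{-n-1}$ and $\delta_2=2^{-3n-1}$, so that $\rho\le\delta_2/2$. A *center* is a pair of level-$3n$ midpoints with $|x_n|,|y_n|\le\delta_1$. There are $H=64^n/4$ centers. At each of them,

$$|x_j|,|y_j|\ge\delta_1+2\delta_2\quad(j<n),\qquad|x_j|,|y_j|\ge2\delta_2\quad(j<3n). \tag{10}$$

At every other pair of level-$3n$ midpoints, $\max\{|x_n|,|y_n|\}\ge\delta_1+2\delta_2$.

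Clip $x_j,y_j$ to $[-\delta_1,\delta_1]$ for $j<n$, and to $[-\delta_2,\delta_2]$ for $n\le j<3n$. Each clip uses two ReLUs. At a center, the clipped vectors are $\delta_1\alpha$ and $\delta_2\alpha'$, where $\alpha\in\{\pm1\}^{2n}$ and $\alpha'\in\{\pm1\}^{4n}$. Different centers have different addresses $(\alpha,\alpha')$.

**Step 3: storing the pattern.** For even $q$, define the symmetric matrix

$$T_q(w,\alpha)={\rm sign}(1+\langle w,\alpha\rangle),\qquad w,\alpha\in\{\pm1\}^q.$$

It is a convolution on the cube. Each eigenvalue is $2^q$ times an odd-degree Fourier coefficient of the majority function on $q+1$ bits. By [16, Thm. 5.19], a coefficient of degree $2j+1$ has magnitude

$$\frac{\binom{q/2}{j}}{\binom q{2j}}\,2^{-q}\binom q{q/2}\ge\frac{2^{-q/2}}{(q+1)^2}.$$

The inequality follows from $2^{mh_2(j/m)}/(m+1)\le\binom mj\le2^{mh_2(j/m)}$, where $h_2$ is the binary entropy. Hence

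$$\|T_q^{-1}\|_\sigma\le(q+1)^22^{-q/2}. \tag{11}$$

Let $W_1=4^n$ and $W_2=16^n$. Regard $u$ as a function of $(\alpha,\alpha')$ that vanishes at unused addresses. For each $\alpha$, attach independent random signs to the entries of $u(\alpha,\cdot)$. By (11), Hoeffding's inequality, and a union bound, some signed version $\tilde u$ satisfies

$$\|T_{4n}^{-1}\tilde u(\alpha,\cdot)\|_\infty\le C_1n^3W_2^{-1/2},$$

where $C_1\ge1$ is absolute. Define

$$A_0=\frac{\delta_2}{C_1n^3W_2},\qquad\varphi(\alpha,\cdot)=A_0W_2^{3/2}T_{4n}^{-1}\tilde u(\alpha,\cdot).$$

Then $|\varphi|\le\delta_2$ and $A_0\le2^{-7n}/4\le\rho/4$. Three layers now read the pattern from the clipped address.

*(a) Features of the coarse address.* For each $w\in\{\pm1\}^{2n}$, form the two units

$$W_1^{-1}\big(\delta_1(1+\langle w,\alpha\rangle)\pm\delta_1\big)_+.$$

Their difference, minus $\delta_1/W_1$, is the feature $(\delta_1/W_1)T_{2n}(w,\alpha)$. Each of these $2W_1$ columns has norm $O(\sqrt n/W_1)$.

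*(b) Gating by the fine address.* For each $w'\in\{\pm1\}^{4n}$, the function $\varphi(\cdot,w')$ is a linear combination of these features. By (11), its coefficient vector has norm at most

$$\frac{W_1}{\delta_1}\cdot\frac{(2n+1)^2}{\sqrt{W_1}}\cdot\delta_2\sqrt{W_1}=(2n+1)^2.$$

Let $g=\delta_2(1+\langle w',\alpha'\rangle)$. Form the four units $W_2^{-1}(\pm g)_+$ and $W_2^{-1}(\pm(g+\varphi(\alpha,w')))_+$. Each of these $4W_2$ columns has norm $O(n^2/W_2)$. Since $|g|\ge\delta_2\ge|\varphi|$,

$$|g+\varphi(\alpha,w')|-|g|=T_{4n}(w',\alpha')\,\varphi(\alpha,w').$$

*(c) Summation.* Combine these units with weights $\pm W_2^{-1/2}$, a column of norm $2$, to obtain

$$W_2^{-3/2}\sum_{w'}T_{4n}(w',\alpha')\varphi(\alpha,w')=A_0\tilde u(\alpha,\alpha').$$

Two ReLUs give its absolute value $v=A_0u(\alpha,\alpha')$. Note that $v\ge0$ for every input.

**Step 4: the window.** Define

$$\omega=\rho-|x_{3n}|-|y_{3n}|-(|x_n|-\delta_1)_+-(|y_n|-\delta_1)_+-e. \tag{12}$$

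Each subtracted term is a sum of nonnegative units, carried alongside Step 3. The last hidden layer computes $\omega_+$ and $(\omega-v)_+$. The output is their difference, $\min\{\omega_+,v\}$. The value of $\omega$ does not depend on $u$.

**Step 5: the norm constraints.** Every bias vector above has $\ell_1$ norm $n^{O(1)}$. Multiply the channel $\chi$ once by a sufficiently large fixed power of $n$. The weights implementing the biases then have $\ell_1$ norm at most $n^{-2}$ in each layer.

Each folding layer has $(2,1)$-norm $O(n)$. Its spectral norm is at most $1+n^{-2}$, except in $3n$ layers where it is $1+O(1/n)$. The idle layers have spectral norm $1$ and $(2,1)$-norm $4$. Only a constant number of other layers remain, and both of their norms are $n^{O(1)}$.

We can therefore divide the code and the matrices by factors that are at least $1$, do not depend on $u$, and have product $n^{O(1)}$, so that all constraints hold for $\beta\ge Cn$. By homogeneity, this multiplies the output by a fixed $\lambda\in[n^{-C},1]$. The width is $O(16^n)$.

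**Step 6: exactness under upsampling.** We work in the units used before this rescaling. At an irregular pixel, (12) is at most $\rho-1<0$, so the output is zero.

Let $P$ be regular, and compare the decoder with the same computation performed at the point $P$ without upsampling. Where Step 2 begins, the coordinates in the receptive field of $P$ are within $2^{-L+O(n^2)}$ of $P$. Averaging cannot increase the largest distance from a fixed vector, and each layer multiplies that distance by at most its spectral norm. For $L\ge Cn^2$, all the values $x_j,y_j$ and $\omega+e$ are therefore within $\rho/4$ of their pointwise values, throughout the receptive field.

Suppose the decoder has $\omega(P)>0$. By (12), $P$ is within $\ell_1$ distance $5\rho/4$ of a pair of level-$3n$ midpoints. This pair is a center, since otherwise one of the two penalties involving $\delta_1$ would be at least $2\delta_2-5\rho/4>5\rho/4$.

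The computed values $x_j,y_j$ thus differ from those at the center by at most $3\rho/2<\delta_2$. By (10), every clip saturates on the whole receptive field. The address is then exactly constant there, and upsampling preserves constants. Hence $v(P)=A_0u_i$ exactly, where $i$ indexes the center.

Let $\psi_i=\lambda\min\{\omega_+,A_0\}$ within $\ell_1$ distance $5\rho/4$ of center $i$, and let $\psi_i=0$ elsewhere. These neighborhoods are disjoint, and the rescaled output is exactly $\sum_iu_i\psi_i$.

Within distance $\rho/2$ of the center, the decoder has $\omega\ge\rho/4\ge A_0$. There $\psi_i$ equals $A=\lambda A_0$. Pixels are much smaller than $\rho$, so the two area bounds follow. ∎

## Appendix C. The Full-Precision Case

Cover each $f_{\theta,z_r}$ by Lemma 1 and each $c_r$ by a Euclidean net. For every distribution on the pixels, this gives

$$\log{\sf N}(\mathcal X^{\rm UNN},\epsilon,\mu)\le C(\beta L)^4\epsilon^{-6/7}\log^2(2/\epsilon)\qquad(0<\epsilon\le1).$$

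Hence, for $0<\delta\le1$,

$$\sup_\mu\int_0^\delta\sqrt{1+\log{\sf N}(\mathcal X^{\rm UNN},\epsilon,\mu)}\,d\epsilon\le C(\beta L)^2\delta^{4/7}\log(2/\delta). \tag{13}$$

Let $\underline X^\circ\in\mathcal X^{\rm UNN}$ attain $\nu$. We may assume that $N$ exceeds a large constant.

**Upper bound.** Fix a frequency, and let $g$ range over the corresponding slices of $\underline X-\underline X^\circ$ with $\underline X\in\mathcal X^{\rm UNN}$. Write $\|g\|$ and $\|g\|_N$ for the root mean square over the grid and over the sensors. The map $h$ is bi-Lipschitz on $[0,R\kappa]$. Optimality in (3) therefore gives $\|g\|_N\le C\nu$ when $\underline X=\underline X^\star$.

Use the rectangles of Appendix A with $t=N/(C\log N)$. Each $g$ varies by at most $\tau=C\sqrt{\log N/N}$ on a rectangle. By Chernoff's inequality, with probability at least $1-1/N$, each rectangle receives at least half its expected number of sensors. For $P,P'$ in the same rectangle, $(|g(P)|-\tau)_+\le|g(P')|$. On this event,

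$$\|(|g|-\tau)_+\|^2\le2\|g\|_N^2. \tag{14}$$

It remains to bound $\bar g=\min\{|g|,\tau\}$. These functions form a class that contains zero and has radius at most $\tau$. By Dudley's inequality and (13), its worst-case Rademacher complexity satisfies

$$\mathfrak R_N\le C(\beta L)^2\tau^{4/7}N^{-1/2}\log N.$$

We apply [17, Thm. 1] to the squared loss. For a class with values in $[0,\tau]$, it gives, with probability at least $1-1/N$ and for all members simultaneously,

$$\|\bar g\|\le C\Big(\|\bar g\|_N+\mathfrak R_N\log^{3/2}N+\tau\sqrt{\log N/N}\Big).$$

Since $\frac27+\frac12=\frac{11}{14}$, combining this with (14) yields

$$\|g\|\le C\|g\|_N+C(\beta L)^2N^{-11/14}\log^3N. \tag{15}$$

Take a union bound over the $K$ frequencies. Errors are bounded, so the failure events add at most $C/N$ to the expectation. Finally, $\|\underline X^\circ-\underline X^\natural\|\le\nu$.

A sample of $N$ pixels without replacement can be coupled to contain all the pixels of an independent sample of size $N$. If $\nu=0$, every optimizer fits those pixels exactly, so (15) still applies.

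**Lower bound.** Give all emitters the SLF ${\rm Sigmoid}(\sum_iu_i\psi_i)$ from Lemma 2, and the spectrum $\kappa\mathbf 1/\sqrt K$. Because the supports are disjoint, the resulting maps have the form

$$\underline X_u=\underline X_0+\sum_iu_i\underline\Psi_i. \tag{16}$$

Every slice of $\underline\Psi_i$ lies between $c\psi_i$ and $C\psi_i$.

Suppose that changing one bit of $u$ changes the law of the data by at most $1/2$ in total variation. By Assouad's lemma [15], every estimate $\hat u$ of a uniformly random $u$ then has expected Hamming error $\mathbb E\,d(\hat u,u)\ge H/4$. Given $\widehat{\underline X}$, let $\underline X_{\hat u}$ be the nearest map in (16). Then

$$\|\widehat{\underline X}-\underline X_u\|\ge\tfrac12\|\underline X_{\hat u}-\underline X_u\|\ge cA\rho\sqrt{d(\hat u,u)}\ge cA\rho\,\frac{d(\hat u,u)}{\sqrt H}.$$

Consequently,

$$\max_u\mathbb E\|\widehat{\underline X}-\underline X_u\|\ge cA\rho\sqrt H. \tag{17}$$

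Take $\rho=2^{-7n}$. Bit $i$ affects the data only if a sensor lands in the support of $\psi_i$. Under either sampling scheme, this has probability at most $CN2^{-14n}$. Choose the least $n\ge2$ that makes this at most $1/2$.

Then $2^{14n}\asymp N$ and $16^n\asymp N^{2/7}$, so (4) permits the use of Lemma 2. By (17), the error is at least $cn^{-C}2^{-11n}$. This proves Proposition 2. ∎

## Appendix D. The Quantized Measurement Case

As functions of the power $x\in[0,R\kappa]$, the probabilities of the quantizer outputs are smooth and bounded away from zero. The probability of the lowest output has a derivative bounded away from zero. Thus the log-likelihood is Lipschitz in $x$. By Pinsker's inequality and the $\chi^2$ bound, the Kullback–Leibler divergence between powers $x$ and $x'$ lies between $c(x-x')^2$ and $C(x-x')^2$.

**Upper bound.** Let $m_{\underline X}$ be the negative log-likelihood of one sensor's report under $\underline X$, minus that under $\underline X^\circ$. Write $\mathbb P$ and $\mathbb P_N$ for the true and empirical means. Optimality gives $\mathbb P_Nm_{\underline X^\star}\le0$. The divergence bounds give

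$$\mathbb Pm_{\underline X}\ge c\|\underline X-\underline X^\circ\|^2\quad\text{whenever }\|\underline X-\underline X^\circ\|\ge C\nu.$$

We use [18, Thm. 2.1]. If a class is bounded by $1$, has second moments below $\delta^2<1$, and has uniform entropy integral $\mathcal J(\delta)$, then

$$\mathbb E\sup_m|(\mathbb P_N-\mathbb P)m|\le C\left(\frac{\mathcal J(\delta)}{\sqrt N}+\frac{\mathcal J(\delta)^2}{\delta^2N}\right).$$

After scaling by a constant, this applies to $\{m_{\underline X}:\|\underline X-\underline X^\circ\|\le\delta\}$. By (13) and the Lipschitz property, $\mathcal J(\delta)\le\Gamma\delta^{4/7}$ for $\delta\ge1/N$, where $\Gamma=C(\beta L)^2\log N$.

Put $\delta_0=(\Gamma/\sqrt N)^{7/10}$. For $\delta\ge\delta_0$, the expected supremum is at most $C\delta^2(\delta_0/\delta)^{10/7}$. For $\delta\ge C(\delta_0+\nu)$, Markov's inequality therefore gives

$$\Pr\big(\delta/2<\|\underline X^\star-\underline X^\circ\|\le\delta\big)\le C(\delta_0/\delta)^{10/7}.$$

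Multiply by $\delta$ and sum over dyadic $\delta$. This gives $\mathbb E\|\underline X^\star-\underline X^\circ\|\le C(\delta_0+\nu)$, which implies the upper bound.

**Lower bound.** Use (16) with $\rho=2^{-3n-2}$. Changing one bit changes the law of the data by a divergence of at most $CNA^2\rho^2\le CN2^{-20n}$. Choose the least $n\ge2$ that makes this at most $1/2$. Pinsker's inequality then bounds the total variation by $1/2$.

Here $2^{20n}\asymp N$ and $16^n\asymp N^{1/5}$, so (4) again suffices. Since $\rho\sqrt H=1/8$, (17) gives an error of at least $cn^{-C}2^{-7n}$. This proves Proposition 3. ∎

## Appendix E. Proof of Proposition 4

Choose the least $n\ge2$ with $H=64^n/4\ge2(NK+1)$, and take $\rho=2^{-3n-2}$. In Appendix B, clip all $6n$ address coordinates at $\delta_2$. This assigns distinct addresses $\alpha_i\in\{\pm1\}^{6n}$ to the centers. For $w\in\{\pm1\}^{6n}$, replace Step 3 by

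$$v=(g+\delta_2)_+-(g-\delta_2)_+,\qquad g=\delta_2(1+\langle w,\alpha\rangle).$$

This is nonnegative everywhere. At address $\alpha_i$ it equals $2\delta_2u_i^w$, where $u_i^w=(1+T_{6n}(w,\alpha_i))/2$.

Steps 4–6 apply as before, now with width $O(n)$. Since $\omega\le\rho<2\delta_2$, the bumps are $\lambda\omega_+$. We obtain maps $\underline X_{u^w}\in\mathcal X^{\rm UNN}$ of the form (16), with orthogonal $\underline\Psi_i$ satisfying

$$\|\underline\Psi_i\|\ge cn^{-C}8^{-n}/\sqrt H.$$

Fix $\Omega$. Subtract $\underline X_0+\frac12\sum_i\underline\Psi_i$ from the affine estimate, and project the result onto the span of the $\underline\Psi_i$. The resulting coefficient vectors lie in a linear subspace $\mathcal V\subset\mathbb R^H$ of dimension at most $NK+1\le H/2$. The true coefficient vector is $t_w/2$, where $t_w=(T_{6n}(w,\alpha_i))_{i\in[H]}$.

The matrix with rows $t_w$ consists of $H$ distinct columns of $T_{6n}$. By (11), its least singular value is at least $8^n/(6n+1)^2$. Applying it to an orthonormal basis of $\mathcal V^\perp$ gives

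$$64^{-n}\sum_w{\rm dist}(t_w,\mathcal V)^2\ge\frac{H}{2(6n+1)^4}.$$

Each distance is at most $\sqrt H$, so the average distance is at least $\sqrt H/(2(6n+1)^4)$. The estimation error, averaged over $w$, is therefore at least $cn^{-C}8^{-n}$ for every $\Omega$. Averaging over $\Omega$ and using $8^n\asymp\sqrt N$ completes the proof. ∎
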